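# LIMIT OPERATIONS IN HARDY FIELDS AND O-MINIMALITY OF POLYNOMIAL GRADIENT AND PENALTY TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper proves that all trajectories of polynomial gradient systems in Euclidean space, autonomous or time-dependent, are definable in a single o-minimal structure. First, building on the theory of maximal Hardy fields, we show that every continuous function has a majorant that touches it at arbitrarily large times and lies in an extension of a prescribed countable Hardy field. Next, we deduce that the sets across which no Hardy field curve oscillates form an o-minimal structure, which contains the exponential function. Finally, we prove that this structure contains each gradient trajectory of each of its $C^1$ potentials. As an application, the gradient trajectories of the quadratic penalty function of a polynomial optimization problem converge in projective space together with their multiplier estimates, provided that they exist for all large times and the penalty schedule belongs to a Hardy field. No constraint qualification is required.

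**Keywords:** Nonlinear programming, penalty function method, gradient trajectory, Hardy field, o-minimal structure

## 1. Introduction

Limit operations connect penalty methods with optimality conditions. Iori and Ohtsuka [9] sent the penalty parameter to infinity in a projective space and obtained equations satisfied by every minimizer of a polynomial optimization problem, including minimizers without Karush-Kuhn-Tucker (KKT) multipliers. Their computation is possible because the stationary points of the penalty function form an algebraic set. A descent method, however, does not move on that set. It follows a transcendental curve, on which the required limits might not exist.

A simple example shows what can go wrong. The curve $e^{-t}(\cos t,\sin t)$ solves a linear differential equation and converges with finite length. Nevertheless, its direction has no limit, and it crosses every line through the origin infinitely often.

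For autonomous gradient systems, such behavior has been excluded in several steps. Łojasiewicz [12] and Kurdyka [10] proved that bounded trajectories of analytic and of definable potentials have finite length. Kurdyka, Mostowski, and Parusiński [11] proved Thom's conjecture that the secants converge; see [7] for definable potentials and trajectories at infinity. Two recent preprints [19, 20] establish *non-oscillation* for analytic and for definable potentials: a trajectory eventually stays inside or outside each definable set. On the algorithmic side, convergence of the iterates of a quadratic penalty method to a KKT point is proved under additional assumptions in [18].

Non-oscillation concerns one point moving along one curve. It gives no control over sets built from several independently moving points, or over their projections, and such sets arise as soon as variables are eliminated. Indeed, a non-oscillating trajectory of an analytic vector field need not be definable in any o-minimal structure [13]. We therefore ask *whether gradient trajectories themselves can be added to the semialgebraic sets without losing o-minimality.* To our knowledge, this has not been known even for one autonomous polynomial potential in general dimension.

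In this paper, we consider the systems

$$\dot x=-P_x(x,t),\qquad x\in\mathbf R^n, \tag{1.1}$$

and construct an o-minimal structure $\mathcal H$ with the following properties (Theorems 4.1 and 5.2).

- It contains the semialgebraic sets and the exponential function.
- If $P$ is a $C^1$ function on an open set and is definable in $\mathcal H$, then every solution of (1.1) on an interval is definable in $\mathcal H$.

The solutions need not be bounded, and they may be used in turn to define new potentials. The motivating case is the potential $f+r(t)g^{\mathrm T}g$ of the constrained optimization problem (COP)

$$\min_x f(x)\quad\text{s. t. } g(x)=0, \tag{1.2}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are polynomial.

Our main tool is an envelope theorem (Theorem 3.1), a Hardy field analogue of Valiron's proximate orders [4, Section 7.4]. It rests on the work of Aschenbrenner, van den Dries, and van der Hoeven [1, 3]. The analysis of a gap by repeated logarithmic differentiation and the idea of gluing germs slowly come from their gap-filling theorem [2]. What we add is that the new germ can be steered to touch an arbitrary given function.

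Note that our theorem does not cover arbitrary analytic potentials or arbitrary o-minimal structures, so it does not contain the results of [19, 20] in their full generality. For potentials in $\mathcal H$, its conclusion is stronger than non-oscillation. It concerns individual trajectories, and we do not claim that the flow is definable as a function of the initial point.

The rest of the paper proceeds as follows. Section 2 collects the results that we quote. Section 3 proves the envelope theorem, and Section 4 constructs $\mathcal H$. Section 5 treats gradient trajectories. Section 6 returns to COP (1.2) and gives examples, and Section 7 concludes.

**Notations**

A property holds *eventually* if it holds for all large $t$, and *frequently* if it holds for arbitrarily large $t$. Germs are taken at $+\infty$, and "integrable" means integrable near $+\infty$. We write $a\prec b$ if $a/b\to0$, and $a^\dagger:=a'/a$. The $k$-th iterate of $\exp$ is $\exp_k$. The ring of polynomials in $Y,Y',Y'',\dots$ over $H$ is $H\{Y\}$. Subscripts such as those in $P_x$ and $P_t$ denote gradients and partial derivatives.

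## 2. Mathematical Preliminaries

### 2.1. O-minimal structure

A *structure* is a family of subsets of the spaces $\mathbf R^n$ that contains the real algebraic sets and is closed under Boolean operations, Cartesian products, and coordinate projections. Its members, and the maps whose graphs are members, are called *definable*. It is *o-minimal* if every definable subset of $\mathbf R$ is a finite union of points and intervals.

We use $C^1$ cell decomposition, definable choice, and uniform finiteness [8]. In particular, the members of a definable family of functions of one variable have a uniformly bounded number of monotone pieces.

### 2.2. Hardy field

A *Hardy field* is a field of germs of real $C^1$ functions that is closed under differentiation. We refer to [14] for the following facts.

A Hardy field is ordered by eventual comparison, and its elements are eventually monotone. Hence the derivative of a bounded element is integrable and tends to zero. If $|b|\to\infty$, then $\lim a/b=\lim a'/b'$. Adjoining real constants, the germ $t$, or an antiderivative, exponential, or logarithm of an element yields another Hardy field.

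A germ $y$ is *Hardy over* a Hardy field $H$ if some Hardy field contains both $H$ and $y$. If $y$ is eventually $C^k$ for each $k$, this holds exactly when every $Q(y)$ with $Q\in H\{Y\}$ is eventually zero or eventually nowhere zero. A *Hardy curve* is a finite tuple of germs from one Hardy field.

**Lemma 2.1** ([5]; see also [15] and [2, Section 5]). *Every continuous function on a half-line is eventually exceeded by an element of some Hardy field.*

We call a Hardy field *closed* if it contains $\mathbf R$ and is $H$-closed in the sense of [1, 3], that is, Liouville closed, $\omega$-free, and newtonian. Such a field $M$ is closed under integration, exponentiation, and logarithms of positive elements.

We also need the Newton degree [1, Section 11.1], but only through the following consequence of its definition. If $R\in M\{Y\}$ has Newton degree zero, then there is $\tau\in M$ with $\tau\to\infty$ such that, when $R$ is rewritten in terms of $Y$ and its derivatives with respect to $\tau$, the constant term is nonzero and every other coefficient is $\prec$ the constant term.

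**Lemma 2.2** ([1, 3]).

1. *Every Hardy field has a closed Hardy field extension that is differentially algebraic over it.*
2. *The union of an increasing sequence of closed Hardy fields is closed.*
3. *Let $M$ be closed. Let $\ell\notin M$ lie in an elementary extension of the ordered valued differential field $M$, and suppose that for each $h\in M$ there is $\tilde h\in M$ with $\ell-\tilde h\prec\ell-h$. Then, for each nonzero $Q\in M\{Y\}$, there are $h,\mathfrak v\in M$ with $\ell-h\prec\mathfrak v$ such that $Q(h+\mathfrak mY)$ has Newton degree zero for all nonzero $\mathfrak m\prec\mathfrak v$ in $M$.*

Part 1 is the main theorem of [3]. Part 2 follows from model completeness [1, Section 16.2]. Part 3 says that the set $Z(M,\ell)$ of [1, Section 11.4] is empty. If it were not, [1, Lemma 11.4.8] would give a proper immediate differentially algebraic asymptotic extension of $M$, which [1, Theorem 14.0.2] excludes.

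A Hardy field is *bounded* if one continuous function eventually exceeds each of its elements. Countable Hardy fields are bounded, by a diagonal argument.

**Lemma 2.3.** *Let $H$ be a bounded Hardy field and $\phi$ a continuous function. Then $H$ lies in a bounded closed Hardy field that has an element $y\ge\phi$.*

*Proof.* Call an element $y$ of some Hardy field *large over $H$* if $y\ge\exp_k(t+|h|)$ eventually for all $k$ and all $h\in H$. Put $y_0=y$ and $y_{i+1}=y_i^\dagger$.

If $y_i$ is large and $l=\log y_i$, then $l/t$ increases and $(1/l)'\to0$. Hence $l^{1/2}\le l'\le l^2$. By induction, every $y_i$ is large, and $y_{i+1}^N\prec y_i$ for all $N$.

The derivative $y^{(k)}$ equals $y_0\cdots y_k$ plus a polynomial in $y_0,\dots,y_{k-1}$. Thus, for nonzero $Q\in H\{Y\}$, the germ $Q(y)$ is a nonzero polynomial in the $y_i$ over $H$, and it is asymptotic to its lexicographically leading term. Consequently, $y$ is Hardy over $H$ and is not differentially algebraic over $H$. The Hardy field $H'$ generated by $H$ and $y$ is bounded by $e^y$.

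Lemma 2.1 provides a large $y\ge\phi$. Let $M$ be a closed differentially algebraic extension of $H'$. No element of $M$ is large over $H'$, so each lies below some $\exp_k(y)$. Hence $M$ is bounded. □

### 2.3. Gap and center

**Definition 2.1.** *A gap in a closed Hardy field $M$ is a partition into nonempty sides $A<B$ such that $A$ has no maximum and $B$ has no minimum. An element $h\in M$ is a center of the gap if $y$ and $h+c(y-h)$ lie on the same side for all $y\in M$ and all real $c>0$.*

Near a gap without center, germs can be mixed slowly without creating a zero of a given differential polynomial.

**Lemma 2.4.** *Let $(A,B)$ have no center, and let $0\ne Q\in M\{Y\}$. There are an interval $I\subset M$ meeting both sides and $\tau\in M$ with $\tau\to\infty$ that have the following property. For any $u_1,u_2,u_3\in I$ and $C>0$, there is $T$ such that*

$$Q(\lambda_1u_1+\lambda_2u_2+\lambda_3u_3)(t)\ne0\qquad(t\ge T)$$

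*for all smooth functions $\lambda_j$ of $\tau$ with sum one whose $\tau$-derivatives, from order zero to the order of $Q$, are bounded by $C$.*

*Proof.* Take $\ell$ in an elementary extension with $A<\ell<B$. Let $h\in M$. Since $h$ is not a center, $\ell-h$ lies between two positive real multiples of some nonzero $\mathfrak n\in M$. Let $c\in\mathbf R$ be the standard part of $(\ell-h)/\mathfrak n$, and put $\tilde h=h+c\mathfrak n$. Then $\ell-\tilde h$ likewise lies between two positive real multiples of some $\tilde{\mathfrak n}\in M$, and the choice of $c$ forces $\tilde{\mathfrak n}\prec\mathfrak n$.

Lemma 2.2(3) therefore applies. It gives $h,\mathfrak m\in M$ with $|\ell-h|<\mathfrak m$ such that $Q(h+\mathfrak mY)$ has Newton degree zero. For a suitable $\tau$,

$$Q(h+\mathfrak mY)=Q(h)\bigl(1+R(Y,dY/d\tau,\dots)\bigr),$$

where $Q(h)\neq0$ and all coefficients of $R$ tend to zero.

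Let $I=[h-\mathfrak m,h+\mathfrak m]$. The germs $Y_j=(u_j-h)/\mathfrak m$ are bounded. The $\tau$-derivative of a bounded element of $M$ tends to zero, because $\tau'$ is not integrable. Hence the relevant $\tau$-derivatives of $Y=\sum\lambda_jY_j$ are bounded uniformly in the $\lambda_j$, and $R\to0$ uniformly. □

## 3. Envelopes in Hardy Fields

This section is devoted to the following theorem. We allow the value $-\infty$ so that it also covers interpolation of sequences.

**Theorem 3.1.** *Let $H$ be a countable Hardy field. Let $\omega:[t_0,\infty)\to[-\infty,\infty)$ be upper semicontinuous and frequently finite. Then there is a germ $y$, Hardy over $H$, such that $y\ge\omega$ eventually and $y=\omega$ frequently.*

We call a germ with the last two properties an *envelope*.

### 3.1. Reduction to a gap

In a closed Hardy field $M\supset H$, put

$$A_0=\{a\in M\mid \omega\ge a\text{ frequently}\},\qquad B_0=\{b\in M\mid \omega<b\text{ eventually}\}. \tag{3.1}$$

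These sets partition $M$, and $A_0<B_0$.

**Lemma 3.1.** *There is a closed $M\supset H$ that contains an envelope or in which (3.1) is a gap.*

*Proof.* We construct bounded closed fields $H\subset M_0\subset M_1\subset\cdots$ and stop if one of them contains an envelope. Given $M_j$, Lemma 2.3 provides $M_{j+1}$ with a positive element $y$ so large that the following hold.

- We have $\omega<y$ eventually and $\omega\ge-y$ frequently.
- If the lower side in $M_j$ has a maximum $h$, then $\omega\ge h+1/y$ frequently. This is possible because $h$ is not an envelope, so that $\omega>h$ frequently.
- If the upper side in $M_j$ has a minimum $h$, then $\omega<h-1/y$ eventually. This is possible because $1/(h-\omega)$ is locally bounded for large $t$.

The union of the $M_j$ is closed, and (3.1) is a gap in it. □

From now on, we assume that $(A_0,B_0)$ is a gap in $M$.

### 3.2. Transforms and a touching step

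Suppose that the gap $(A_i,B_i)$ has a center $h_i$. Put $\epsilon_i=1$ if $h_i\in A_i$, and $\epsilon_i=-1$ otherwise. For a function $y_i$, define

$$z_i=\epsilon_i(y_i-h_i),\qquad y_{i+1}=\epsilon_i z_i^\dagger\quad(\text{if }z_i>0). \tag{3.2}$$

We call $y_1,y_2,\dots$ the *transforms* of $y=y_0$.

Let $L_i$ be the set of positive $z\in M$ for which $h_i+\epsilon_iz$ is on the same side as $h_i$, and let $R_i$ consist of the other positive elements. Both sets are nonempty, convex, and invariant under positive real factors. Thus $l\prec r$, and hence $l^\dagger<r^\dagger$, for $l\in L_i$ and $r\in R_i$.

Every element of $M$ is $z^\dagger$ for some $z>0$. Therefore (3.2) maps the parts of $A_i$ and $B_i$ where $z_i>0$ onto a partition $A_{i+1}<B_{i+1}$ of $M$. Multiplying $z_i$ by a germ with a finite positive limit does not change its side. It follows that *$A_{i+1}$ and $B_{i+1}$ are invariant under addition of integrable elements of $M$.* In particular, they form a gap.

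We repeat this construction as long as centers exist, which yields a finite or infinite chain of gaps.

The inverse of (3.2) is

$$y_i(t)=h_i(t)+\epsilon_iz_i(T_0)\exp\Bigl(\epsilon_i\int_{T_0}^ty_{i+1}\Bigr). \tag{3.3}$$

With positive initial values $z_i(T_0)$ fixed, a continuous function $u=y_k$ thus determines a function $y_0$, which we call its *lift*. The lift is nondecreasing in $u$ and continuous in $u$ for locally uniform convergence. If the germ of $u$ lies in $A_k$ or $B_k$, then the germ of the lift lies in $A_0$ or $B_0$, respectively.

We modify $y_k$ by taking weighted means of three germs $u_1,u_2,u_3$. The mean $u$ is defined by one of the formulas

$$u=\sum_j\lambda_ju_j,\qquad\qquad\frac1{u-h_k}=\sum_j\frac{\lambda_j}{u_j-h_k}. \tag{3.4}$$

The second is used only when $h_k$ exists and all $\epsilon_k(u_j-h_k)$ are positive.

Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given $\tau\in M$ with $\tau\to\infty$, put $\theta=\tau(t)-\tau(T)$ and

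$$\lambda_1=1-\chi(\theta),\qquad\lambda_3=s\,\chi(\theta-1)\chi(S-\theta),\qquad\lambda_2=1-\lambda_1-\lambda_3, \tag{3.5}$$

where $0\le s\le1$. These weights are nonnegative, and each of their $\tau$-derivatives is bounded independently of $T$, $S$, and $s$.

**Lemma 3.2.** *Let $y$ have its germ in $B_0$ and have $k$-th transform $u_1\in B_k$. Fix $u_2\in B_k$, $u_3\in A_k$, $\tau$, and one of the means (3.4). For every sufficiently large $T$, we can change $y$ on $[T,\infty)$ so that*

1. *its $k$-th transform there is the mean with weights (3.5) for some $s$ and some finite $S$, and hence eventually equals $u_2$;*
2. *$y\ge\omega$ on $[T,\infty)$, with equality at some point.*

*Proof.* Fix $T_0$ beyond which the transforms of $y$ are defined, $y_k=u_1$, $\tau'>0$, and the order relations among the given germs hold. All lifts use the initial values of $y$ at $T_0$.

The lift of $\min(u_1,u_2)$ has its germ in $B_0$, so it exceeds $\omega$ on $[T,\infty)$ if $T$ is large. Let $y^{s,S}$ be the lift of the mean. It equals $y$ up to time $T$ and is nonincreasing in $s$. By monotonicity of the lift, $y^{0,S}>\omega$ on $[T,\infty)$.

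For $s=1$ and $S=\infty$, the mean eventually equals $u_3$. Its lift has its germ in $A_0$, so it is at most $\omega$ at some time $t^*>T$. Choose a finite $S$ so large that the mean is unchanged up to $t^*$.

Now the germ of $y^{1,S}$ lies in $B_0$. Hence all the functions $y^{s,S}$ exceed $\omega$ beyond a common time $T'>t^*$. The minimum

$$\min_{t\in[T,T']}\bigl(y^{s,S}(t)-\omega(t)\bigr)$$

is attained by semicontinuity and is continuous in $s$. It is positive at $s=0$ and nonpositive at $s=1$, so it vanishes for some $s$. □

We apply Lemma 3.2 in stages $N=1,2,\dots$ at times $T_N\to\infty$. Each $T_N$ is chosen after the preceding contact and after the preceding mean has become $u_2$. The resulting function is an envelope. It remains to choose the data so that it is Hardy over $H$.

### 3.3. Finite chain

Suppose that $(A_k,B_k)$ has no center. Let $H_1\subset M$ be the countable Hardy field generated by $H$ and $h_0,\dots,h_{k-1}$. Enumerate the nonzero elements of $H_1\{Y\}$, and let $Q_N$ be the product of the first $N$. Lemma 2.4 gives $I_N$ and $\tau_N$ for $Q_N$. Choose

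$$a_N\in A_k\cap I_N,\qquad b_N\in B_k\cap I_1\cap\dots\cap I_N.$$

Start from a lift of $b_1$. At stage $N$, use the first mean in (3.4), with $(u_1,u_2,u_3)=(b_N,b_{N+1},a_N)$ and $\tau=\tau_N$. If $T_N$ is large enough, the mean $u$ is $C^N$ and $Q_N(u)$ has no zero on $[T_N,\infty)$.

For the final function $y$, every nonzero $Q\in H_1\{Y\}$ therefore has $Q(y_k)$ eventually nowhere zero. Thus $y_k$ is Hardy over $H_1$. By (3.3), so is $y$.

### 3.4. Infinite chain

Suppose now that every gap in the chain has a center.

*Step 1: Logarithmic coordinates.* Choose positive $\mu_i\in M$ with $\mu_i^\dagger=\epsilon_ih_{i+1}$, and put $\eta_i=\epsilon_i\epsilon_{i+1}$. We introduce $w_i$ by the first of the following equations. The second is then equivalent to (3.2):

$$z_i=\mu_ie^{\eta_iw_i},\qquad w_i'=z_{i+1}. \tag{3.6}$$

Let $W_i=\{w\in M\mid |w'|\in L_{i+1}\cup\{0\}\}$. This is a real vector space. It contains the bounded germs, because $L_{i+1}$ contains the positive integrable ones. It is convex in the order of $M$ by l'Hôpital's rule.

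The transform of $h_i+\epsilon_i\mu_ie^{\eta_iw}$ is $h_{i+1}+\epsilon_{i+1}w'$. This lies on the side opposite to $h_{i+1}$ exactly when $w'\in R_{i+1}$, that is, when $w>W_i$. Hence, *in the coordinate $w_i$, the $i$-th gap lies immediately above $W_i$.*

We claim that $W_i$ contains an unbounded germ. Otherwise, $L_{i+1}$ is exactly the set of positive integrable elements. Put $\mu=\mu_{i+1}$. Since $w>W_{i+1}$ is equivalent to $2w>W_{i+1}$, the germs $\mu F$ and $\mu F^2$ are then both integrable or both nonintegrable, for each positive $F\in M$. This fails for $F=(\int^t\mu)^{-1}$ if $\mu$ is not integrable, and for $F=(\int_t^\infty\mu)^{-1/2}$ if it is. The claim follows.

*Step 2: Intervals around the gaps.* Let $H_1$ be the countable Hardy field generated by $H$ and all $h_i$ and $\mu_i$. Enumerate the germs $\log|c|$ with $0\ne c\in H_1$ as $d_1,d_2,\dots$.

For each $N\ge1$, we choose intervals $J_i^N=[\alpha_i,\beta_i]$ for $i\ge0$, where $\alpha_i\in W_i$, $\alpha_i\to\infty$, and $\beta_i>W_i$. The dependence of the endpoints on $N$ is suppressed. We require $J_i^N\subset J_i^{N-1}$ for $N\geq2$, together with the following conditions.

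(a) If $i\ge1$ and $w\in J_i^N$, then $2\alpha_{i-1}'\le\mu_ie^{\eta_iw}\le\beta_{i-1}'/2$.

(b) The interval $J_i^N$ is disjoint from $[\,|d|/(4N),\,4N|d|\,]$ whenever $d$ is one of $d_1,\dots,d_N$, $\log(\mu_i/\mu_{i+1})$, or, for $i\ge1$, $\log(\mu_i/\alpha_{i-1}')$.

The intervals can be chosen by recursion on $N$ and then on $i$. Condition (a) holds near the gap because $2\alpha_{i-1}'\in L_i$ and $\beta_{i-1}'/2\in R_i$. Each interval excluded in (b) lies entirely in $W_i$ or entirely above it.

Condition (b) implies, for the germs $d$ listed there,

$$|d\pm w|\ge\tfrac34w\qquad(w\in J_i^N). \tag{3.7}$$

Moreover, the elements of these intervals satisfy

$$w'\prec\mu_ie^{\eta_iw}\qquad(w\in J_i^N,\ i\ge1). \tag{3.8}$$

To see this, put $z=\mu_ie^{\eta_iw}$ and $v=\int^tz$. By (a), $z\ge\alpha_{i-1}'$ and $v\to\infty$. Since $z/v^2$ is integrable and $\alpha_{i-1}'$ is not, we also have $z\le\alpha_{i-1}'v^2$. Thus

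$$0\le\log(\mu_i/\alpha_{i-1}')+\eta_iw\le2\log v.$$

Inequality (3.7) gives $w\prec v$, and therefore $w'\prec z$.

Call $y\in B_0$ *$N$-good* if $z_0,\dots,z_N$ are defined and positive and $w_N\in J_N^N$. In that case $w_i\in J_i^N$ for all $i\le N$, by (a) and integration. Such germs exist: take the endpoint of $J_N^N$ that corresponds to $B_N$, and lift.

*Step 3: Stage $N$.* We begin this stage with an $N$-good germ and apply Lemma 3.2 with $k=N$. Let $u_2$ be the $N$-th transform of an $(N+1)$-good germ, so that the stage ends with an $(N+1)$-good germ. Let $u_3\in A_N$ correspond to an endpoint of $J_N^N$. We use the second mean in (3.4), with $\tau=\log\alpha_{N-1}$.

Take $T_N$ so large that the finitely many inequalities between germs used below hold on $[T_N,\infty)$, including $\alpha_i\ge4N$ for $i\le N$. We claim that the modified function satisfies, on $[T_N,\infty)$,

$$\alpha_i\le w_i\le\beta_i\quad(0\le i\le N),\qquad z_{i+1}\le e^{-N}z_i\quad(1\le i<N). \tag{3.9}$$

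The first assertion holds for $i=N$ because a mean lies between its extreme arguments. It holds at time $T_N$ for every $i \le N$, and so it follows for all $i$ by downward induction from (a) and (3.6).

For the second assertion, let $z^{[j]}$ and $w^{[j]}$ be the coordinates of $u_j$ at level $N$. The mean satisfies $e^{-\eta_Nw_N}=\sum_j\lambda_je^{-\eta_Nw^{[j]}}$. Differentiating and dividing by $\mu_N$, we obtain

$$\frac{|w_N'|}{z_N}\le\sum_j\frac{|(w^{[j]})'|+|\lambda_j'|}{z^{[j]}}.$$

The right-hand side tends to zero uniformly in the parameters of (3.5). This follows from (3.8) and from $\tau'\prec\alpha_{N-1}'\le z^{[j]}$. Hence $w_N'\le z_N/2=w_{N-1}'/2$ if $T_N$ is large.

By (3.8), the germ with which the stage began satisfies $w_i\le w_{i-1}/2$ and $w_i'<z_i$ at time $T_N$, for $1\le i\le N$. In particular, $w_N\le w_{N-1}/2$ on $[T_N,\infty)$.

Suppose that $w_{i+1}\le w_i/2$ on this half-line for some $1\le i<N$. By (3.7),

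$$\Bigl|\log\frac{z_i}{z_{i+1}}\Bigr|=\Bigl|\log\frac{\mu_i}{\mu_{i+1}}+\eta_iw_i-\eta_{i+1}w_{i+1}\Bigr|\ge\frac{w_i}4\ge N.$$

The logarithm is positive at $T_N$ and is continuous, so $z_{i+1}\le e^{-N}z_i$ throughout. Thus $w_i'\le w_{i-1}'/2$, and hence $w_i\le w_{i-1}/2$. Downward induction proves (3.9).

*Step 4: The final function.* For the function obtained from all stages, (3.9) gives $w_i\to\infty$ and $w_{i+1}'/w_i'\to0$. Hence $w_{i+1}\prec w_i$. Condition (b) gives $d_j\prec w_i$ if $d_j\in W_i$, and $w_i\prec d_j$ otherwise.

The ring $H_1[z_0,z_1,\dots]$ contains $y$ and is closed under differentiation. Each nonzero element is a finite sum of terms $c\exp(\sum_in_iw_i)$, with $0\neq c\in H_1$ and distinct integer vectors $(n_i)$. The logarithm of the absolute value of the ratio of two such terms has the form

$$d_j+(n+o(1))w_i,\qquad n\ne0,$$

and so it tends to $+\infty$ or to $-\infty$. One term therefore dominates, and the sum is eventually nowhere zero. Thus $y$ is Hardy over $H_1$. This completes the proof of Theorem 3.1. □

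**Corollary 3.1.** *Let $p$ be a Hardy curve, let $t_j$ increase strictly to infinity, and let $b_j\in\mathbf R^n$. There is a Hardy curve $(p,\varphi)$ with $\varphi(t_j)=b_j$ for infinitely many $j$.*

*Proof.* For $n=1$, apply Theorem 3.1 to the countable Hardy field generated by $p$, with $\omega(t_j)=b_j$ and $\omega=-\infty$ elsewhere. For general $n$, add one coordinate at a time, passing to a subsequence each time. □

## 4. O-minimal Structure Determined by Hardy Curves

We now use Hardy curves as test curves. Corollary 3.1 allows them to be lifted through projections.

**Definition 4.1.** *A set $X\subset\mathbf R^n$ belongs to $\mathcal H$ if every Hardy curve in $\mathbf R^n$ is eventually inside $X$ or eventually outside $X$.*

**Theorem 4.1.** *The family $\mathcal H$ is an o-minimal structure, and it contains the graph of the exponential function.*

*Proof.* Closure under Boolean operations and products is immediate. Real algebraic sets and the graph of $\exp$ belong to $\mathcal H$ because real constants and exponentials can be adjoined to any Hardy field.

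Let $X\subset\mathbf R^{n+1}$ belong to $\mathcal H$, and let $\pi$ omit the last coordinate. Suppose that a Hardy curve $p$ lies frequently in $\pi(X)$. Choose $t_j\to\infty$ and $b_j$ with $(p(t_j),b_j)\in X$. Corollary 3.1 gives a Hardy curve $(p,\varphi)$ that lies frequently, and hence eventually, in $X$. Thus $p$ lies eventually in $\pi(X)$, and $\pi(X)\in\mathcal H$.

Finally, let $X\subset\mathbf R$ belong to $\mathcal H$. The curves $a\pm1/t$ and $\pm t$ show that the boundary of $X$ has no accumulation point in $[-\infty,\infty]$. Hence the boundary is finite. □

**Remark 4.1.** The o-minimality of the real exponential field is Wilkie's theorem [17]. Speissegger's Pfaffian closure [16] adds solutions of scalar first-order equations to an o-minimal structure. The purpose of $\mathcal H$ is to accommodate coupled gradient systems of any dimension.

From now on, "definable" refers to $\mathcal H$.

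**Lemma 4.1.** *Let $p$ be a Hardy curve. The germs $F(p,p',\dots,p^{(k)})$, with $k\ge0$ and $F$ definable, form a Hardy field.*

*Proof.* The Hardy curve $(p,\dots,p^{(k)})$ is eventually inside or outside $\{F=0\}$, so these germs form a field. The curve also lies eventually in one cell of a $C^1$ cell decomposition for $F$. On that cell, $F$ agrees with a definable $C^1$ function defined on a neighborhood of the cell. The chain rule gives closure under differentiation. □

## 5. Gradient Trajectories and their Definability

Let $P$ be a definable $C^1$ function on an open set $U\subset\mathbf R^n\times\mathbf R^l$, and let $p$ be a Hardy curve in $\mathbf R^l$. We consider solutions on a half-line of

$$\dot x=-P_x(x,p(t)),\qquad(x(t),p(t))\in U. \tag{5.1}$$

We first show that bounded solutions converge. The argument combines Kurdyka's curve of nearly minimal slope [10] with the selection of a fastest moving point, as used for sweeping processes in [6].

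**Lemma 5.1.** *Every bounded solution of (5.1) has finite length near $t=\infty$, and hence converges.*

*Proof.* We may assume that $x$ is bounded on $U$ and that $t$ is a component of $p$. Let $K$ be the Hardy field of Lemma 4.1. We write $P(x,t)$ for $P(x,p(t))$, and all statements refer to large $t$.

Call a set or function of $(\xi,t)$ *admissible* if it arises from a definable one by substituting $(p,\dots,p^{(k)})(t)$ for some variables. Definable operations at fixed $t$ preserve admissibility. By cell decomposition, an admissible function of $(v,t)\in\mathbf R^2$ is $C^1$, with admissible derivatives, outside finitely many curves $v=c_j(t)$ with $c_j\in K$.

We use the following selection principle.

(∗) *Let $\vartheta(\xi,t)\in[0,\infty]$ be admissible. If $\vartheta(\xi(t),t)$ is integrable for every curve $\xi$ in its domain with components in $K$, then $\vartheta\le\gamma(t)$ for some positive integrable $\gamma\in K$.*

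Indeed, unless the domain is eventually empty, put $\gamma_0=\sup_\xi\min(\vartheta,1)\in K$. Definable choice gives a curve along which $\vartheta\ge\gamma_0/2$. Thus $\gamma_0$ is integrable and tends to zero, and $\gamma=\gamma_0+t^{-2}$ works.

*Step 1: Rescaling the values of $P$.* Put $\nu(v,t)=\inf\{\|P_x(x,t)\|\mid P(x,t)=v\}$.

For fixed $t$, the function $\nu$ has finitely many zeros. Otherwise it vanishes on an interval. On that interval, definable choice gives a family of curves $\sigma_\delta(v)$ with $P(\sigma_\delta(v),t)=v$ and $\|P_x\|<\delta$. Their speeds exceed $1/\delta$ almost everywhere. This is impossible, because a definable family of curves in a bounded set has uniformly bounded length.

Where $0<\nu<\infty$, choose an admissible point $\sigma(v,t)$ on the level $v$ at which $\|P_x\|\le2\nu$. Define

$$\Lambda(v,t)=\frac v{\sqrt{1+v^2}}+2\int_{-\infty}^v\|\sigma_v(\tilde v,t)\|_1\,d\tilde v,$$

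with integrand zero where it is undefined. The coordinates of $\sigma$ are bounded and have boundedly many monotone pieces, so $\Lambda$ is bounded and admissible.

Put $V^0(x,t)=\Lambda(P(x,t),t)$. Outside finitely many levels $P=c_j(t)$, differentiating $P(\sigma,t)=v$ gives $\Lambda_v\ge1/\nu$. Hence

$$\|V^0_x\|=\Lambda_v\|P_x\|\ge1. \tag{5.2}$$

Along a curve $\xi\in K^n$ outside these levels, the chain rule gives

$$\frac{|V^0_t|}{\|V^0_x\|}\le\Bigl|\frac d{dt}V^0(\xi,t)\Bigr|+\|\xi'\|.$$

The right-hand side is integrable, since it consists of derivatives of bounded elements of $K$. By (∗), there is a positive integrable $\gamma\in K$ such that, outside these levels,

$$|V^0_t|\le\gamma\Lambda_v\|P_x\|. \tag{5.3}$$

*Step 2: Truncating the slope.* Define

$$\Psi(v,t)=\int_{-\infty}^v\min\Bigl\{\Lambda_v(\tilde v,t),\frac1{2\gamma(t)}\Bigr\}\,d\tilde v.$$

This function is bounded. It is admissible because it is a sum of boundedly many increments of $\Lambda$ and of $v/(2\gamma)$. Enlarge the list $c_1<\dots<c_q$ so that $\Psi$ is also $C^1$ outside these curves. The germs $\psi_j=\Psi(c_j(t),t)$ are bounded elements of $K$. Since $\Psi$ is $1/(2\gamma)$-Lipschitz in $v$, it is jointly continuous.

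Two further applications of (∗) give an integrable $\gamma_1\in K$ with

$$\Bigl|\Psi_t-\frac{\Psi_v}{\Lambda_v}\Lambda_t\Bigr|\le\gamma_1\ \ \text{off the curves }c_j,\qquad|P_t-c_j'|\le\gamma_1\|P_x\|\ \ \text{on }\{P=c_j\}. \tag{5.4}$$

For the first bound, the expression along a curve $v\in K$ equals $\frac d{dt}\Psi-(\Psi_v/\Lambda_v)\frac d{dt}\Lambda$, and $0\le\Psi_v/\Lambda_v\le1$. For the second, a curve $\xi$ in the level set satisfies $P_t-c_j'=-P_x^{\mathrm T}\xi'$.

*Step 3: Estimating the length.* Along the solution, put $s=\|\dot x\|$ and $V(t)=\Psi(P(x(t),t),t)$. Let $Z_j=\{t\mid P(x(t),t)=c_j(t)\}$. Outside these disjoint closed sets, (5.3) and (5.4) give

$$|\dot V+\Psi_vs^2|\le\gamma\Psi_vs+\gamma_1\le s/2+\gamma_1. \tag{5.5}$$

If $s\ge2\gamma$, then $\Psi_vs\ge1$ by (5.2). Hence $\Psi_vs^2\ge s-2\gamma$ in all cases, and

$$\dot V\le-s/2+2\gamma+\gamma_1.$$

Near a point of $Z_j$, the continuous function $V-\psi_j$ vanishes on $Z_j$ and has bounded derivative off $Z_j$, by (5.5). Thus $V$ is locally Lipschitz. Almost everywhere on $Z_j$, we have $\dot V=\psi_j'$ and $P_t-s^2=c_j'$. The latter equation and (5.4) give $s\le\gamma_1$. Therefore, almost everywhere,

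$$s/2\le-\dot V+2\gamma+\gamma_1+\sum_j|\psi_j'|.$$

Since $V$ is bounded, $s$ is integrable. □

The class of systems (5.1) is invariant under translations and dilations given by Hardy curves. Section 3 lets us fit both to the trajectory, and this turns convergence into a much stronger statement.

**Theorem 5.1.** *For every solution $x$ of (5.1) on a half-line, bounded or not, $(p,x)$ is a Hardy curve.*

*Proof.* Corollary 3.1 gives a Hardy curve $(p,\varphi)$ with $\varphi=x$ frequently. Theorem 3.1 then gives a Hardy curve $(p,\varphi,\kappa)$ such that $\|x-\varphi\|\le\kappa$ eventually, with equality frequently. If $\kappa=0$, then $x=\varphi$ eventually, and we are done.

Suppose that $\kappa>0$. The curve $u=(x-\varphi)/\kappa$ solves $\dot u=-\tilde P_u$, where

$$\tilde P=\frac{P(\varphi+\kappa u,p)}{\kappa^2}+\frac{u^{\mathrm T}\varphi'}{\kappa}+\frac{\kappa'}{2\kappa}\|u\|^2.$$

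This is a system of the form (5.1), with the Hardy curve $(p,\varphi,\kappa,\varphi',\kappa')$ as its parameter. Since $\|u\|\le1$, Lemma 5.1 shows that $u$ converges. However, $u=0$ frequently and $\|u\|=1$ frequently, which is a contradiction. □

Because the parameter in Theorem 5.1 is an arbitrary Hardy curve, the theorem also applies after any Hardy change of time. This yields the main result.

**Theorem 5.2.** *Let $P$ be a $C^1$ function on an open subset of $\mathbf R^n\times\mathbf R$ that is definable in $\mathcal H$. Then every solution $x:J\to\mathbf R^n$ of (1.1) on an interval $J$ is definable in $\mathcal H$. In particular, the real exponential field expanded by all trajectories of all polynomial systems (1.1) is o-minimal.*

*Proof.* Let $(\tau,\xi)$ be a Hardy curve in $\mathbf R\times\mathbf R^n$. If $\tau$ is eventually outside $J$, then the curve eventually avoids the graph of $x$. Otherwise $\tau$ is eventually in $J$, and $X=x\circ\tau$ satisfies

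$$\dot X=-\tau'P_x(X,\tau).$$

This is a system (5.1) with parameter $(\tau,\tau',\xi)$. By Theorem 5.1, $(\tau,\xi,X)$ is a Hardy curve. Hence $\xi=X$ eventually or $\xi\ne X$ eventually, so the graph of $x$ belongs to $\mathcal H$. The last assertion follows from Theorem 4.1. □

The next consequence involves independent times and a uniform bound, neither of which is part of non-oscillation.

**Corollary 5.1.** *Let $x^1,\dots,x^k$ be trajectories as in Theorem 5.2, possibly of different potentials, and let $d\ge1$. There is $N$, depending on these trajectories and on $d$, such that for every polynomial $q$ of degree at most $d$ the set*

$$\{(t_1,\dots,t_k)\mid q(t_1,\dots,t_k,x^1(t_1),\dots,x^k(t_k))=0\}$$

*has at most $N$ connected components.*

*Proof.* These sets form a definable family indexed by the coefficients of $q$, so uniform finiteness applies. □

## 6. Limit Points of Penalty Trajectories and Examples

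For COP (1.2), the gradient system of the quadratic penalty function is

$$\dot x=-f_x(x)-g_x(x)\lambda,\qquad\lambda:=2r(t)g(x), \tag{6.1}$$

where the columns of $g_x$ are the constraint gradients and $\lambda$ is the usual multiplier estimate.

We recall the necessary optimality condition of [9]. The stationarity equations in $x$ of $f(x)+\|x-y\|^2+rg(x)^{\mathrm T}g(x)$ define an algebraic set $\mathcal V$ in the coordinates $(1,x,y)/r$. The condition on a point $\hat x$ is that $(1,\hat x,\hat x)$ lie in the tangent cone of $\mathcal V$ at the origin. This cone is the common zero set of the lowest-degree forms of the polynomials vanishing on $\mathcal V$.

**Theorem 6.1.** *Let $r\to\infty$ belong to a Hardy field, and let $x$ solve (6.1) on a half-line.*

1. *The points $[1:x(t)]\in\mathbf P^n$ and $[1:\lambda(t)]\in\mathbf P^m$ converge.*
2. *Unless $\|x\|\to\infty$, the trajectory converges to a point $x_\infty$ and $\dot x\to0$. This point satisfies the condition of [9], and the limit $[\lambda_0:\lambda_\infty]$ of $[1:\lambda]$ satisfies $\lambda_0f_x(x_\infty)+g_x(x_\infty)\lambda_\infty=0$.*

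*Proof.* By Theorem 5.1, $(r,x,\lambda)$ is a Hardy curve. Dividing homogeneous coordinates by the one of largest absolute value gives bounded elements of a Hardy field, and these converge. This proves part 1.

If $\|x\|$ does not tend to infinity, then $x$ is bounded, so it converges and $\dot x\to0$. The multiplier equation follows by normalizing (6.1) and passing to the limit.

Put $y=x-\dot x/2$. Then (6.1) says that $(1,x,y)/r\in\mathcal V$. If $G$ vanishes on $\mathcal V$ and its lowest-degree form $G^{\min}$ has degree $d$, then

$$0=r^dG\bigl((1,x,y)/r\bigr)\longrightarrow G^{\min}(1,x_\infty,x_\infty).$$

Hence $(1,x_\infty,x_\infty)$ lies in the tangent cone. □

As usual for local penalty methods, feasibility of $x_\infty$ is not asserted.

**Example 1 (Approach to a minimizer without KKT multipliers)**

Consider the first example of [9], where $f=\|x\|^2/2$ and $g=u^2-v^3$ with $u=x_1-5$ and $v=x_2-4$. The cusp $(5,4)$ is a local minimizer without KKT multipliers.

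Let a trajectory as in Theorem 6.1 converge to this point. Since $\dot x\to0$, equation (6.1) gives $2\lambda u\to-5$ and $3\lambda v^2\to4$. Hence $u\sim-\frac{15}8v^2$ and $\lambda\sim-2rv^3$, so that

$$x_2-4\sim-\Bigl(\frac2{3r}\Bigr)^{1/5},\qquad[1:\lambda]\to[0:1].$$

The same asymptotics hold for every Hardy schedule $r\to\infty$. The exponent $1/5$ is consistent with the slow convergence of the stationary points reported in [9].

**Example 2 (Monotonicity of the schedule is not sufficient)**

Let $f=-2x$ and $g=x$, so that $\dot x=2-2rx$. A positive solution determines the schedule through $r=(2-\dot x)/(2x)$. For the increasing schedule $r=2t+\sin t$, such a solution therefore lies in no Hardy field and is definable in no o-minimal structure. Thus the assumptions on the time dependence in Theorems 5.1 and 5.2 cannot be replaced by monotonicity.

## 7. Conclusion and Future Work

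We have constructed an o-minimal structure that contains the semialgebraic sets and the exponential function and is closed under taking trajectories of $C^1$ time-dependent Euclidean gradient systems. The envelope theorem plays two roles in the proof: it gives closure under projections, and it supplies the moving frame in which oscillation would contradict convergence. As a result, limits and elimination of variables can be applied to penalty trajectories with definable schedules without losing the finiteness properties of o-minimal geometry.

Several questions remain. Extending the result to all analytic potentials by this method would require an envelope theorem for Hardy fields closed under restricted analytic functions. The bound in Corollary 5.1 is not effective, and we do not know whether it can be chosen independently of the initial points. Finally, it would be useful to find a counterpart of Theorem 5.2 for discrete penalty iterations.
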